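\documentclass{article}
\usepackage{amsmath,amsthm,amsopn,amssymb}
\usepackage{hyperref}
\usepackage{mathptmx}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Global monotone convergence at a uniform rate of a bisection--Newton iteration for a nonlinear eigen-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $Ax+F(x)=\lambda x$ for fixed $\lambda$, where $A$ is a Z-matrix, $F(x)=(f_i(x_i))_i$ is continuous, each $f_i(t)/t$ is strictly increasing, and a positive solution $q$ exists. We add to the modified Newton method a bisection step that treats all components at once. It costs one evaluation of $F$ and one Gaussian elimination with a data-dependent pivot order. From any upper solution $x^{(0)}\le\rho_0q$ the iterates decrease to $q$, and
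$\max_i\log(x^{(k)}_i/q_i)\le2^{-k}\log\rho_0$.
No convexity, differentiability or symmetry is needed. In the worst case no deterministic method gains more than this factor $1/2$ per evaluation of $F$, even for Stieltjes matrices and smooth convex $f_i$. In the smooth nondegenerate case the iteration with $m$ inner steps has order $m+1$. For power nonlinearities the number of outer steps is doubly logarithmic in $\rho_0$. The modified Newton method alone, with boundedly many inner steps and started from a multiple of the positive eigenvector of $A$, needs a number at least logarithmic in the initial error.

\vspace{2mm}\noindent\textbf{Keywords}: eigen-problem, Z-matrix, Newton-like method, bisection, monotone convergence
\end{abstract}

\section{Introduction}
Inequalities between vectors or matrices are meant entry by entry, and $e=(1,\dots,1)^T$. For index sets $P$ and $N$, the symbols $x_P$ and $M_{PN}$ denote the corresponding subvector and submatrix. A Z-matrix is a real square matrix with no positive entry off the diagonal, and a Stieltjes matrix is a symmetric positive definite Z-matrix. Logarithms without a base are natural.

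Our subject is the computation, for a given $\lambda$, of the positive solution $q\in\mathbb{R}^n$ of
\begin{equation}\label{eq0}
Ax+F(x)=\lambda x,\qquad F(x)=(f_1(x_1),\dots,f_n(x_n))^T .
\end{equation}
The model case is a finite difference discretization of the Gross--Pitaevskii equation $-\Delta u+Vu+cu^3=\lambda u$ with $c>0$. We write $g_i(t)=f_i(t)/t$. The usual setting is the following.
\begin{itemize}
\item[(S)] $A$ is an irreducible Stieltjes matrix with smallest eigenvalue $\mu<\lambda$ and corresponding eigenvector $p>0$. Each $f_i\in C^2[0,\infty)$ satisfies $f_i''>0$ on $(0,\infty)$, $g_i(t)\to0$ as $t\to0$, and $g_i(t)\to\infty$ as $t\to\infty$.
\end{itemize}

Choi, Koltracht and McKenna \cite{choi2001} established existence and uniqueness of $q$. Together with Savytska \cite{choi2002}, they proved that Newton's method converges monotonically from $\beta p$ when $\beta$ is large. Guo \cite{guo} proved the same under (S) for the modified Newton method of Shamanskii \cite{sham}, in which one Jacobian serves for $n_k$ steps. His theorem gives no rate. Such results go back to the theory of monotone iterations for convex maps \cite{or}. For the cubic nonlinearity, Huang and Yang \cite{hy} bounded the number of Newton steps before the quadratic phase in terms of $\|x^{(0)}-q\|_1$, $\|A\|_2$ and $(\min_iq_i)^{-4}$. They also used bisection, but on the scalar $\lambda$, in order to normalize $q$.

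We show that a different kind of outer step gives a convergence rate that depends on none of $n$, $A$, $\lambda$ and $F$. We assume only the following.
\begin{itemize}
\item[(H)] $A$ is a Z-matrix, each $g_i$ is continuous and strictly increasing on $(0,\infty)$, and \eqref{eq0} has a positive solution $q$.
\end{itemize}
Call $x>0$ an \emph{upper solution} if $Ax+F(x)\ge\lambda x$, and measure its error by
\[
R(x)=\max_i x_i/q_i .
\]
From any upper solution with $R(x^{(0)})\le\rho_0$, our iterates decrease to $q$ and satisfy $\log R(x^{(k)})\le2^{-k}\log\rho_0$. Each outer step needs one Gaussian elimination, as in the modified Newton method, although the pivot order may depend on the data. For smooth nondegenerate problems, which include all of (S), the method eventually takes only Newton-like steps and has order $n_k+1$ (Theorem~\ref{main}). The factor $1/2$ per evaluation of $F$ is the best that a deterministic method can guarantee, even under (S) (Theorem~\ref{optimal}).

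The change of method is necessary. For $f_i(t)=c_it^r$ and bounded $n_k$, the method of \cite{guo} needs at least of the order of $\log R(\beta p)$ outer steps (Theorem~\ref{slow}). Ours needs $O(\log\log\rho_0+\log\log(1/\varepsilon))$ steps for a componentwise relative error $\varepsilon$, with a constant that depends only on $r$.

Several ingredients have precedents. For one scalar equation, doubly logarithmic bounds are due to Renegar \cite{ren} and Ye \cite{ye}, the latter by combining binary search with Newton's method. The optimality of scalar bisection is due to Sikorski \cite{sik}. Shrinking a box around the solution by means of piecewise linear subproblems is the idea of proximity scaling \cite{hs}. Our elimination procedure is a parametric pivoting method in the tradition of \cite{chan,cottle,pang}. Replacing the derivative by its maximum between a lower and an upper bound follows Pao \cite{pao}. What is new, to our knowledge, is the bisection step \eqref{box}, its error bound, and the fact that it takes a single elimination although its matrix need not be an M-matrix.

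Section 2 describes the methods, and Section 3 proves the convergence theorem. Section 4 contains the two lower bounds and a comparison of iteration counts. Section 5 concludes.

\section{Newton-like methods}
Put $B=A-\lambda I$, which is a Z-matrix, and
\[
\G(x)=Bx+F(x),\qquad\text{so that}\qquad \G_i(x)/x_i=(Bx)_i/x_i+g_i(x_i).
\]
An outer step of the modified Newton method starts from $x^{(k,0)}=x^{(k)}$ and computes
\begin{equation}\label{inner}
x^{(k,s)}=x^{(k,s-1)}-(B+D_k)^{-1}\G(x^{(k,s-1)})\quad(s=1,\dots,n_k),\qquad x^{(k+1)}=x^{(k,n_k)}.
\end{equation}
In \cite{guo} the matrix is $D_k=\diag(f_i'(x_i^{(k)}))$, and $n_k=1$ gives Newton's method.

We now define the new step. Given an upper solution $x$ and $0<\theta<1$, let
\[
M=B+\diag(g_i(\theta x_i)).
\]
A \emph{bisection step} with parameter $\theta$ replaces $x$ by a vector $y$ such that
\begin{equation}\label{box}
\theta x\le y\le x,\qquad (My)_i\le0\ \text{ if } y_i>\theta x_i,\qquad (My)_i\ge0\ \text{ if } y_i<x_i .
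\end{equation}
This is a linear problem with two obstacles. Because the obstacles are proportional, it can be solved as follows.

\medskip\noindent\textbf{The Elimination Procedure for \eqref{box}}
\begin{enumerate}
\item Let $U=\{i:(Mx)_i\le0\}$ and $L=\{i:(Mx)_i>0\}$. Set $S=M$, and set $a_i=\sum_{j\in U}m_{ij}x_j$ and $b_i=\sum_{j\in L}m_{ij}x_j$ for all $i$.
\item Let $W=\{i\in U:a_i+\theta b_i>0\}\cup\{i\in L:a_i+\theta b_i<0\}$. If $W$ is empty, go to step 4.
\item Choose $i\in W$ with the largest ratio $-a_i/b_i$ and remove it from $U$ or $L$. Use the pivot $s_{ii}$ to eliminate column $i$ from the other rows of $[\,S\mid a\mid b\,]$. Store the pivot row, delete row and column $i$, and return to step 2.
\item Set $y_U=x_U$ and $y_L=\theta x_L$. For the eliminated indices, obtain $y_i$ from the equations $(My)_i=0$ by back substitution.
\end{enumerate}

To choose between the two kinds of step we use slopes. Numbers $d^-\le d^+$ are \emph{slope bounds} for $f$ on an interval if
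\[
d^-(t-s)\le f(t)-f(s)\le d^+(t-s)\qquad\text{for all $s\le t$ in the interval.}
\]
For $f\in C^1$, the minimum and maximum of $f'$ are called the \emph{exact} slope bounds.

\medskip\noindent\textbf{The Bisection--Newton Method for Equation \eqref{eq0}}

\smallskip\noindent
Let $x^{(0)}$ be an upper solution, let $\rho_0\ge R(x^{(0)})$, and let $n_k\ge1$ be integers. For $k=0,1,\dots$, as long as $\rho_k>1$, do the following.
\begin{enumerate}
\item Take slope bounds $d_i^\pm$ for $f_i$ on $[x_i^{(k)}/\rho_k,\,x_i^{(k)}]$ and put
\begin{equation}\label{eta}
\eta_k=\max_i\frac{d_i^+-d_i^-}{d_i^+-g_i(x_i^{(k)})}.
\end{equation}
If some denominator is not positive, or if no slope bounds are supplied, put $\eta_k=\infty$.
\item If $\eta_k^{n_k}(1+\sqrt{\rho_k})\le1$, perform the Newton-like step \eqref{inner} with $D_k=\diag(d_i^+)$, and set $\rho_{k+1}=1+\eta_k^{n_k}(\rho_k-1)$.
\item Otherwise obtain $x^{(k+1)}$ from $x^{(k)}$ by a bisection step with $\theta=\rho_k^{-1/2}$, and set $\rho_{k+1}=\sqrt{\rho_k}$.
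\end{enumerate}
For convex $f_i\in C^1$ the exact slope bounds are the derivatives at the two endpoints, so the Newton-like step is precisely that of \cite{guo}. If slope bounds are never supplied, the method uses one value of $F$ per step and no derivatives.

\section{Convergence Analysis}
We use two known facts. The first is standard; see \cite{varga}.

\begin{lemma}\label{mmatrix}
If $J$ is a Z-matrix and $Jv>0$ for some $v>0$, then $J$ is nonsingular and $J^{-1}\ge0$.
\end{lemma}

\begin{lemma}[\cite{choi2001}]\label{exist}
Let $A$ be an irreducible Stieltjes matrix with smallest eigenvalue $\mu<\lambda$. If $f_i\in C^1[0,\infty)$, $g_i(t)\to0$ as $t\to0$ and $g_i(t)\to\infty$ as $t\to\infty$ for every $i$, then \eqref{eq0} has a positive solution.
\end{lemma}

Under (S) we have $f_i(0)=0$, and hence $t^2g_i'(t)=tf_i'(t)-f_i(t)=\int_0^tsf_i''(s)\,ds>0$. Thus (S) implies both (H) and $f_i'>g_i$. Throughout this section (H) is assumed. We begin with the familiar comparison principle, which also shows that $q$ is unique.

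\begin{lemma}\label{compare}
Let $u,v>0$, and let $i$ be an index at which $u_i/v_i$ is largest. Then
\begin{equation}\label{touch}
(Bu)_i/u_i\ge(Bv)_i/v_i .
\end{equation}
If $\G(u)\le0\le\G(v)$, then $u\le v$. In particular every upper solution is at least $q$.
\end{lemma}

\begin{proof}
Let $K=u_i/v_i$. The vector $u-Kv$ is nonpositive and vanishes at $i$. Since $B$ is a Z-matrix, $(B(u-Kv))_i\ge0$, which is \eqref{touch}. If $K>1$, then also $g_i(u_i)>g_i(v_i)$, so $\G_i(u)/u_i>\G_i(v)/v_i$. This is impossible when $\G(u)\le0\le\G(v)$.
\end{proof}

The next lemma is the source of the uniform rate.

\begin{lemma}\label{bisect}
Let $x$ be an upper solution, let $0<\theta<1$, and let $y$ satisfy \eqref{box}. Then
\begin{itemize}
\item[(a)] $y$ is an upper solution, and $q\le y\le x$;
\item[(b)] $R(y)\le\max\{\theta R(x),\,1/\theta\}$;
\item[(c)] $R(y)\le1/\theta$ if $y>\theta x$.
\end{itemize}
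\end{lemma}

\begin{proof}
If $y_i=x_i$, then $y\le x$ and the sign pattern of $B$ give $\G_i(y)\ge\G_i(x)\ge0$. If $y_i<x_i$, then $y_i\ge\theta x_i$ gives
\[
\G_i(y)\ge(By)_i+g_i(\theta x_i)y_i=(My)_i\ge0 .
\]
So $y$ is an upper solution, and (a) follows from Lemma~\ref{compare}.

Choose $i$ with $y_i/q_i=R(y)$. If $y_i=\theta x_i$, then $R(y)\le\theta R(x)$. If $y_i>\theta x_i$, then $(My)_i\le0$, and \eqref{touch} yields
\[
g_i(\theta x_i)\le-\frac{(By)_i}{y_i}\le-\frac{(Bq)_i}{q_i}=g_i(q_i).
\]
Since $g_i$ is strictly increasing, $\theta x_i\le q_i$, and therefore $R(y)\le x_i/q_i\le1/\theta$. This proves (b) and (c).
\end{proof}

Next we show that the bisection step exists and costs one elimination.

\begin{lemma}\label{elim}
For every Z-matrix $M$, every $x>0$ and every $0<\theta<1$, the elimination procedure is well defined, all its pivots are positive, and its output satisfies \eqref{box}. It takes at most $\frac23n^3+O(n^2)$ operations. The count is $\frac13n^3+O(n^2)$ for symmetric $M$ and $O(n\log n)$ for tridiagonal $M$.
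\end{lemma}

\begin{proof}
Let $P$ be the set of eliminated indices and $N=U\cup L$. We show that two statements hold whenever step 2 is entered.
\begin{itemize}
\item[(i)] $M_{PP}$ is nonsingular, $H=-M_{PP}^{-1}M_{PN}\ge0$, and $S=M_{NN}+M_{NP}H$ is a Z-matrix. Moreover $a=S_{NU}x_U$ and $b=S_{NL}x_L$.
\end{itemize}
Given (i), define $y(t)$ by $y_U(t)=x_U$, $y_L(t)=tx_L$ and $y_P(t)=Hy_N(t)$. Then $(My(t))_P=0$ and $(My(t))_N=a+tb$.
\begin{itemize}
\item[(ii)] For some $\tau\in[\theta,1]$, the following conditions hold at $t=\tau$:
\begin{equation}\label{inv}
tx_P\le y_P(t)\le x_P,\qquad (a+tb)_U\le0,\qquad(a+tb)_L\ge0 .
\end{equation}
\end{itemize}
Initially $P$ is empty, and both statements hold with $\tau=1$.

Assume (i) and (ii). For $0<t\le\tau$ we have $(t/\tau)y_N(\tau)\le y_N(t)\le y_N(\tau)$. Multiplying by $H\ge0$ gives
\[
tx_P\le(t/\tau)y_P(\tau)\le y_P(t)\le y_P(\tau)\le x_P .
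\]
Hence the first condition in \eqref{inv} holds for all $t\in(0,\tau]$. If $W$ is empty, all of \eqref{inv} holds at $t=\theta$. Then $y(\theta)$, which is the output of step 4, satisfies \eqref{box}.

Suppose that $W$ is not empty. For $j\in W$, the affine function $a_j+tb_j$ satisfies its sign condition at $\tau$ and violates it at $\theta$. Therefore $b_j<0$ if $j\in U$, and $b_j>0$ if $j\in L$. The zero $t_j=-a_j/b_j$ lies in $(\theta,\tau]$, and the sign condition holds on $[t_j,\tau]$. For $j\in N\setminus W$ it holds at both $\theta$ and $\tau$, and so on $[\theta,\tau]$. Step 3 selects the index $i\in W$ with the largest $t_i$. Consequently \eqref{inv} holds at $t=t_i$, and $(My(t_i))_i=0$.

The pivot is positive. Indeed, since $S$ is a Z-matrix,
\[
s_{ii}x_i\ge b_i>0\quad\text{if }i\in L,\qquad\qquad s_{ii}x_i\ge a_i=-t_ib_i>0\quad\text{if }i\in U .
\]
The determinant of the enlarged block $M_{PP}$ is the old one times $s_{ii}$, so this block is nonsingular. The new equation reads $y_i=\sum_{j\in N\setminus\{i\}}(-s_{ij}/s_{ii})y_j$. Its coefficients are nonnegative, so the new $H$ is nonnegative. The new off-diagonal entries of $S$ are $s_{jl}-s_{ji}s_{il}/s_{ii}\le0$. The row operations annihilate column $i$, so the transformed vectors $a$ and $b$ are the ones required in (i) for the new $U$ and $L$. Thus (i) is preserved.

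The old vector $y(t_i)$ satisfies the new equation, so it equals the new vector $y(t_i)$. Its $i$th component is $x_i$ or $t_ix_i$. Hence (ii) holds with $\tau=t_i$, and the induction is complete.

No index is eliminated twice. The procedure is therefore at most one Gaussian elimination with two right-hand sides, plus $O(n)$ operations per pivot search. This gives the first two counts. If $M$ is tridiagonal, $S$ stays tridiagonal in the natural order of $N$, and a pivot changes only the two neighbouring rows. Keeping the ratios in a heap gives the last count.
\end{proof}

The corresponding estimate for the Newton-like step is as follows.

\begin{lemma}\label{newton}
Let $x$ be an upper solution, and let $d_i^\pm$ be slope bounds for $f_i$ on $[q_i,x_i]$ with $d_i^+>g_i(q_i)$. Put
\[
D^\pm=\diag(d_i^\pm),\qquad J=B+D^+,\qquad\eta=\max_i\frac{d_i^+-d_i^-}{d_i^+-g_i(q_i)} .
\]
Then $J^{-1}\ge0$. For every upper solution $u\le x$, the vector $v=u-J^{-1}\G(u)$ satisfies
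\begin{itemize}
\item[(a)] $q\le v\le u$ and $\G(v)\ge0$;
\item[(b)] $R(v)-1\le\eta\,(R(u)-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $(Jq)_i=(d_i^+-g_i(q_i))q_i>0$. By Lemma~\ref{mmatrix}, $J^{-1}\ge0$, and so $v\le u$. Since $Jv=D^+u-F(u)$ and $Jq=D^+q-F(q)$,
\[
J(v-q)=D^+(u-q)-(F(u)-F(q)).
\]
As $q\le u\le x$, the slope bounds give
\[
0\le J(v-q)\le(D^+-D^-)(u-q)\le(R(u)-1)(D^+-D^-)q\le\eta\,(R(u)-1)Jq .
\]
Multiplying by $J^{-1}$ proves $v\ge q$ and (b). Finally, $\G(v)=D^+(u-v)-(F(u)-F(v))\ge0$, because $q\le v\le u\le x$.
\end{proof}

\begin{remark}\label{plain}
Let each $f_i\in C^1$ be convex with $f_i'(q_i)>g_i(q_i)$. Lemma~\ref{newton} applies with $d_i^+=f_i'(x_i^{(k)})$ and $d_i^-=f_i'(q_i)$. The resulting $\eta$ is less than $1$ and does not increase as $x^{(k)}$ decreases. So the modified Newton method converges monotonically from every upper solution, which recovers the convergence proved in \cite{guo}. Without convexity it can fail. Take $n=1$, $B=-1/2$ and $f(t)=t^3/(1+t^2)$, so that (H) holds with $q=1$. A Newton step maps $t$ to $t^2g'(t)/(g(t)+tg'(t)-1/2)$. For large $x^{(0)}$ the first iterate is asymptotic to $4/x^{(0)}$, and the second is negative.
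\end{remark}

Starting data are easy to obtain. If $g_i(t)\to\infty$ for all $i$, then a large multiple of \emph{any} positive vector is an upper solution. If $Ap=\mu p$ with $p>0$, and
\begin{equation}\label{start}
g_i(\alpha p_i)\le\lambda-\mu\le g_i(\beta p_i)\qquad\text{for all }i,
\end{equation}
then $\G(\alpha p)\le0\le\G(\beta p)$. By Lemma~\ref{compare} we may then take $x^{(0)}=\beta p$ and $\rho_0=\beta/\alpha$. The next lemma finds $\rho_0$ without any eigenvector.

\begin{lemma}\label{double}
Let $x$ be an upper solution and $R=\max\{2,R(x)\}$. At most $2+\log_2\log_2R$ bisection steps produce an upper solution $x^{(0)}\le x$ and a number $\rho_0$ with $R(x^{(0)})\le\rho_0\le R^2$. The value of $R$ need not be known.
\end{lemma}

\begin{proof}
For $j=0,1,\dots$, apply a bisection step with $\theta_j=2^{-2^j}$ to the current vector $u$, starting from $u=x$. Stop as soon as the result satisfies $y>\theta_ju$, and put $x^{(0)}=y$ and $\rho_0=1/\theta_j$. Lemma~\ref{bisect}(c) gives $R(x^{(0)})\le\rho_0$. Let $l\ge1$ be the least index with $2^{2^l}>R$. Then $\theta_lu\le\theta_lx<q\le y$, so we stop at some $j\le l$. Since $2^{2^{l-1}}\le R$, we have $l+1\le2+\log_2\log_2R$ and $\rho_0\le R^2$.
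\end{proof}

We can now prove the main theorem. If $\rho_k=1$ occurs, then $x^{(k)}=q$, and the statements refer to the steps up to that point.

\begin{theorem}\label{main}
Assume {\rm(H)}. Let $x^{(0)}$ be any upper solution, let $\rho_0\ge R(x^{(0)})$ with $\rho_0>1$, and let the integers $n_k\ge1$ be arbitrary.
\begin{itemize}
\item[(a)] The bisection--Newton method is well defined. Each outer step needs one Gaussian elimination and at most $n_k$ solves with its factors. All iterates are upper solutions, and
\[
x^{(k)}/\rho_k\le q\le x^{(k+1)}\le x^{(k)},\qquad\rho_{k+1}\le\sqrt{\rho_k}.
\]
In particular
\begin{equation}\label{rate}
0\le\log\frac{x_i^{(k)}}{q_i}\le2^{-k}\log\rho_0\qquad(i=1,\dots,n),
\end{equation}
so $x^{(k)}\to q$ and $\G(x^{(k)})\to0$.
\item[(b)] Suppose in addition that, for each $i$, $f_i\in C^1(0,\infty)$, $f_i'$ is Lipschitz near $q_i$, and $f_i'(q_i)>g_i(q_i)$. This holds under {\rm(S)}. Let exact slope bounds be used. Then there is a $\kappa\ge1$, depending only on the $q_i$ and on the $f_i$ near $q_i$, with the following property. For all
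\[
k\ge k_0=\max\{0,\lceil\log_2(4\kappa\log\rho_0)\rceil\}
\]
the step is Newton-like, and
\begin{equation}\label{order}
\kappa(\rho_k-1)\le\tfrac13,\qquad\kappa(\rho_{k+1}-1)\le\bigl(\kappa(\rho_k-1)\bigr)^{n_k+1}.
\end{equation}
\item[(c)] If $f_i(t)=c_it^r$ with $c_i>0$ and $r>1$, then {\rm(b)} holds with $\kappa=r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $x^{(k)}$ is an upper solution with $R(x^{(k)})\le\rho_k$, as is the case for $k=0$. If a bisection step is taken, Lemma~\ref{elim} provides $x^{(k+1)}$. By Lemma~\ref{bisect} it is an upper solution between $q$ and $x^{(k)}$, and
\[
R(x^{(k+1)})\le\max\{\rho_k^{-1/2}\rho_k,\ \rho_k^{1/2}\}=\rho_{k+1}.
\]
If a Newton-like step is taken, then $\eta_k$ is finite, so $d_i^+>g_i(x_i^{(k)})\ge g_i(q_i)$. Also $[q_i,x_i^{(k)}]\subset[x_i^{(k)}/\rho_k,x_i^{(k)}]$. Thus Lemma~\ref{newton} applies with $\eta\le\eta_k$. Using it $n_k$ times, we see that $x^{(k+1)}$ is an upper solution between $q$ and $x^{(k)}$, and that
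\[
R(x^{(k+1)})-1\le\eta_k^{n_k}(\rho_k-1)=\rho_{k+1}-1\le\frac{\rho_k-1}{1+\sqrt{\rho_k}}=\sqrt{\rho_k}-1 .
\]
Part (a) follows by induction and the continuity of $\G$.

(b) Choose $\delta,\ell_i,\gamma_i>0$ such that, on $I_i=[q_i/(1+\delta),(1+\delta)q_i]$, the function $f_i'$ has Lipschitz constant $\ell_i$ and $f_i'-g_i\ge\gamma_i$. Put
\[
\kappa=\max\{1,\ 1/(3\delta),\ \max_i\ell_iq_i/\gamma_i\}.
\]
If $\kappa(\rho_k-1)\le1/3$, then $\rho_k\le1+\delta$, and (a) gives $[x_i^{(k)}/\rho_k,x_i^{(k)}]\subset I_i$. This interval has length at most $q_i(\rho_k-1)$. So the $i$th numerator in \eqref{eta} is at most $\ell_iq_i(\rho_k-1)$, and the $i$th denominator is at least $\gamma_i$. We conclude that
\begin{equation}\label{kappa}
\eta_k\le\kappa(\rho_k-1)\qquad\text{whenever }\kappa(\rho_k-1)\le1/3 .
\end{equation}
For $k\ge k_0$, part (a) gives $\log\rho_k\le1/(4\kappa)\le1/(3\kappa+1)\le\log(1+1/(3\kappa))$. Hence $\kappa(\rho_k-1)\le1/3$, and therefore $\eta_k\le1/3$ and $\rho_k\le4/3$. The test $\eta_k^{n_k}(1+\sqrt{\rho_k})\le1$ is passed, and \eqref{order} follows from \eqref{kappa} and the definition of $\rho_{k+1}$.

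(c) In this case $\eta_k=\frac{r}{r-1}(1-\rho_k^{1-r})\le r\log\rho_k\le r(\rho_k-1)$. So \eqref{kappa} holds with $\kappa=r$, and the last paragraph of the proof of (b) applies unchanged.
\end{proof}

The numbers $\rho_k$ are computed by the method, so they give a guaranteed componentwise stopping criterion. The monotonicity need not be strict, since a bisection step may leave some components unchanged. Iterating \eqref{order} gives $\rho_{k_0+j}-1\le3^{-(m+1)^j}$ when $n_k=m$ for all $k$, and hence the following count.

\begin{corollary}\label{count}
Assume {\rm(H)} with $f_i(t)=c_it^r$, $c_i>0$, $r>1$. Use exact slope bounds and $n_k=m$, and let $0<\varepsilon\le1/3$. Then $q\le x^{(k)}\le(1+\varepsilon)q$ after at most
\[
\max\{0,\lceil\log_2(4r\log\rho_0)\rceil\}+\lceil\log_{m+1}\log_3(1/\varepsilon)\rceil
\]
outer steps, whatever $n$, $A$, $\lambda$ and the $c_i$ are.
\end{corollary}

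\section{Iteration Counts}
We first show that the modified Newton method alone is much slower far from $q$. The bound holds for every matrix, and it applies to all the starting vectors $\beta p$ of \cite{choi2002,guo}.

\begin{theorem}\label{slow}
Assume {\rm(H)} with $f_i(t)=c_it^r$, $c_i>0$, $r>1$. Let $x^{(0)}$ be an upper solution with $Ax^{(0)}\le\lambda x^{(0)}$. Then the iterates of \eqref{inner} with $D_k=\diag(f_i'(x_i^{(k)}))$ satisfy
\[
x^{(k)}\ge\prod_{j=0}^{k-1}(1+\omega n_j)^{-1/(r-1)}\,x^{(0)},\qquad\omega=\Bigl(\frac r{r-1}\Bigr)^{r-1}-1<2 .
\]
In particular, if $n_j\le m$ for all $j$, then $R(x^{(k)})\le2$ requires
\[
k\ge\frac{(r-1)\log(R(x^{(0)})/2)}{\log(1+\omega m)} .
\]
\end{theorem}

\begin{proof}
By Remark~\ref{plain} and Lemma~\ref{newton}, all inner iterates are positive and nonincreasing, and $J=B+D_k$ has a nonnegative inverse. Define $\tau_0=1$ and $\tau_{s+1}=\tau_s-\tau_s^r/r$, so that $0<\tau_s\le1$. Let $w$ be a positive multiple of $x^{(0)}$ with $w\le z:=x^{(k)}$. We claim that $x^{(k,s)}\ge\tau_sw$ for $0\le s\le n_k$.

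This is clear for $s=0$. Suppose that it holds for $u=x^{(k,s)}$, and let $v=x^{(k,s+1)}$. Since $Jv=D_ku-F(u)$ and $Bw\le0$,
\[
\bigl(J(v-\tau_{s+1}w)\bigr)_i\ge f_i'(z_i)(u_i-\tau_{s+1}w_i)-f_i(u_i).
\]
The right side is a nondecreasing function of $u_i$ on $(0,z_i]$, and $\tau_sw_i\le u_i\le z_i$. It is therefore at least
\[
f_i'(z_i)(\tau_s-\tau_{s+1})w_i-f_i(\tau_sw_i)\ge\tau_s^r\bigl(w_if_i'(w_i)/r-f_i(w_i)\bigr)=0 .
\]
Hence $v\ge\tau_{s+1}w$, which proves the claim. By induction on $k$, we get $x^{(k)}\ge\tau_{n_0}\cdots\tau_{n_{k-1}}x^{(0)}$.

By convexity, $(1-t/r)^{1-r}\le1+\omega t$ for $0\le t\le1$. Thus
\[
\tau_{s+1}^{1-r}=\tau_s^{1-r}(1-\tau_s^{r-1}/r)^{1-r}\le\tau_s^{1-r}+\omega ,
\]
and so $\tau_s\ge(1+\omega s)^{-1/(r-1)}$.
\end{proof}

Letting $r$ grow, we also see that the modified Newton method has no rate that is uniform over the class (S).

Without slope bounds, the bisection--Newton method attains $R(x^{(k)})\le\rho_0^{2^{-k}}$ with $k$ evaluations of $F$. We next show that this cannot be improved, even under (S) and with derivatives available. The proof adapts the adversary argument for scalar bisection \cite{sik} to convex functions.

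\begin{theorem}\label{optimal}
Let $n\ge1$, $k\ge0$, $\rho>1$ and $1\le\sigma<\rho^{2^{-k}}$. There are $A$, $\lambda$ and a finite family of maps $F$ with the following properties. Each member satisfies {\rm(S)} with $p=e$, and $\rho e$ is an upper solution with $R(\rho e)\le\rho$. No deterministic algorithm that evaluates $F$, $F'$ and $F''$ at $k$ adaptively chosen nonnegative vectors returns, for every member, a vector $x$ with $q\le x\le\sigma q$.
\end{theorem}

\begin{proof}
Choose an integer $N\ge2^{k+2}$ with $\rho^{2^{-k}-3/N}>\sigma$, and put $t_j=\rho^{j/N}$. Let
\[
\phi(t)=t^2/(4\rho),\qquad\psi(t)=2t^\nu,
\]
where $\nu\ge2$ is an integer with $\nu>1/(1-\rho^{-1/N})$. For $1\le j\le N$ we have $\psi(t_j)\ge2t_j$ and $0<\phi(t_{j-1})\le t_{j-1}/4$, and so
\begin{equation}\label{chord}
\phi'(t_{j-1})<1<\frac{\psi(t_j)-\phi(t_{j-1})}{t_j-t_{j-1}}<\frac{\nu\psi(t_j)}{t_j}=\psi'(t_j).
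\end{equation}
There is therefore a function $h_j\in C^2[0,\infty)$ with $h_j''>0$ that equals $\phi$ on $[0,t_{j-1}]$ and $\psi$ on $[t_j,\infty)$. Indeed, on $[t_{j-1},t_j]$ we must choose a positive continuous $h_j''$ with given end values, given integral and given centre of mass. By \eqref{chord} the integral is positive and the centre is interior. A positive function with the right end values and a small integral, plus a suitable bump, meets these requirements.

Put
\[
A=I-\delta(ee^T-I),\qquad\delta=\frac{\min\{1,\rho-1\}}{n\rho},\qquad\lambda=2 .
\]
The $j$th member of the family has $f_1=h_j$ and $f_i(t)=t^2$ for $i\ge2$. Then (S) holds with $p=e$, and
\[
\G_i(x)=f_i(x_i)-x_i-\delta\sum_{l\ne i}x_l .
\]
For $0<x\le\rho e$, the term $\delta\sum_{l\ne i}x_l$ is less than $\min\{1,\rho-1\}$. It follows that $\G\le0$ at $(t_{j-1},1,\dots,1)^T$, while $\G>0$ at $(t_j,\rho,\dots,\rho)^T$ and at $\rho e$. By Lemma~\ref{compare}, the solution for the $j$th member satisfies $e\le q\le\rho e$ and $t_{j-1}\le q_1\le t_j$.

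Suppose that $\ell$ consecutive indices $j$ are consistent with the answers given so far, and that the next query has first component $z$. All members with $t_j\le z$ give the same answer, and so do all members with $t_{j-1}\ge z$. At most one member is in neither group. So some answer keeps at least $(\ell-1)/2$ consecutive indices. After $k$ queries, $\ell\ge(N+1)2^{-k}-1$ consecutive indices $j,\dots,j+\ell-1$ remain, and they all lead to the same output $x$. If $x\ge q$ for the last of them, then $x_1\ge t_{j+\ell-2}$. For the first of them we then have
\[
x_1/q_1\ge\rho^{(\ell-2)/N}\ge\rho^{2^{-k}-3/N}>\sigma .\qedhere
\]
\end{proof}

This does not conflict with Theorem~\ref{main}(b), because $\kappa$ is not bounded over the class (S).

We end with the Gross--Pitaevskii nonlinearity $f_i(t)=t^3$. Assume (S), $Ae\ge0$ and $\lambda\ge2\mu$, and let $\chi=\max_ip_i/\min_ip_i$. The best choice in \eqref{start} gives $\rho_0=\chi$. On the other hand, $\sqrt\lambda\,e$ is an upper solution, so $q\le\sqrt\lambda\,e$. Every upper solution $\beta p$ has $\beta\min_ip_i\ge\sqrt{\lambda-\mu}$, and hence $R(\beta p)\ge\chi/\sqrt2$ however $\beta$ is chosen. Table~\ref{tab1} evaluates Theorem~\ref{slow}, where now $\omega=5/4$, and Corollary~\ref{count}. Its entries are proved bounds in exact arithmetic; we report no computer experiments.

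\begin{table}[h]
\begin{center}
\caption{Outer steps for $f_i(t)=t^3$, starting from a multiple of $p$}\label{tab1}
\begin{tabular}{|l|c|c|c|c|}\hline
Method & Target & $\chi=10^{6}$ & $\chi=10^{20}$ & $\chi=10^{100}$\\ \hline
Newton & $R\le2$ & $\ge32$ & $\ge112$ & $\ge566$\\ \hline
modified Newton, $n_k=3$ & $R\le2$ & $\ge17$ & $\ge58$ & $\ge295$\\ \hline
bisection--Newton, $n_k=3$ & $R\le1+10^{-16}$ & $\le11$ & $\le13$ & $\le15$\\ \hline
\end{tabular}
\end{center}
\end{table}

Large values of $\chi$ occur when $p$ is localized. For example, let $A$ be tridiagonal with diagonal $(1,5,\dots,5)$ and off-diagonal entries $-1$, and let $\lambda=2$. Then $Ae\ge0$ and $0<\mu\le1$. With $p_{n+1}=0$, we have $p_{i-1}=(5-\mu)p_i-p_{i+1}$ for $i\ge2$. Backward induction gives $3p_i\le p_{i-1}\le5p_i$, so $3^{n-1}\le\chi\le5^{n-1}$. To reach $R\le2$ from a multiple of $p$, the modified Newton method with bounded $n_k$ needs $\Omega(n)$ outer steps, whereas the bisection--Newton method needs $O(\log n)$. This comparison concerns the starting vectors of \cite{choi2002,guo}; for a particular matrix a better one may be available.

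\section{Conclusions}
With the bisection step, monotone convergence to the positive solution of \eqref{eq0} requires only a Z-matrix and continuous, strictly increasing ratios $f_i(t)/t$. Each elimination at least halves a computable bound on the logarithmic error. Per evaluation of $F$ this rate is optimal in the worst case, and in the smooth nondegenerate case the order $n_k+1$ of the modified Newton method is retained. For dense and for tridiagonal matrices a bisection step costs about as much as a factorization, up to a logarithmic factor in the tridiagonal case. For other sparse matrices its pivot order may cause more fill than a fill-reducing order, and we do not know whether a fixed order can achieve the same rate.

\begin{thebibliography}{99}
\bibitem{chan} R. Chandrasekaran, A special case of the complementary pivot problem, Opsearch 7 (1970) 263--268.
\bibitem{choi2001} Y. S. Choi, I. Koltracht, P. J. McKenna, A generalization of the Perron--Frobenius theorem for non-linear perturbations of Stieltjes matrices, Contemp. Math. 281 (2001) 325--330.
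\bibitem{choi2002} Y. S. Choi, I. Koltracht, P. J. McKenna, N. Savytska, Global monotone convergence of Newton iteration for a nonlinear eigen-problem, Linear Algebra Appl. 357 (2002) 217--228.
\bibitem{cottle} R. W. Cottle, Monotone solutions of the parametric linear complementarity problem, Math. Programming 3 (1972) 210--224.
\bibitem{guo} P.-C. Guo, Global monotone convergence of Newton-like iteration for a nonlinear eigen-problem, arXiv:2201.02962 (2022).
\bibitem{hs} D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843--862.
\bibitem{hy} P. Huang, Q. Yang, Newton-based methods for finding the positive ground state of Gross--Pitaevskii equations, arXiv:2104.06606 (2021).
\bibitem{or} J. M. Ortega, W. C. Rheinboldt, Monotone iterations for nonlinear equations with application to Gauss--Seidel methods, SIAM J. Numer. Anal. 4 (1967) 171--190.
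\bibitem{pang} J.-S. Pang, On a class of least-element complementarity problems, Math. Programming 16 (1979) 111--126.
\bibitem{pao} C. V. Pao, Accelerated monotone iterative methods for finite difference equations of reaction-diffusion, Numer. Math. 79 (1998) 261--281.
\bibitem{ren} J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, J. Complexity 3 (1987) 90--113.
\bibitem{sham} V. E. Shamanskii, A modification of Newton's method, Ukrainian Math. J. 19 (1967) 118--122.
\bibitem{sik} K. Sikorski, Bisection is optimal, Numer. Math. 40 (1982) 111--117.
\bibitem{varga} R. S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, 2000.
\bibitem{ye} Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, J. Complexity 10 (1994) 271--280.
\end{thebibliography}

\end{document}
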